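# Approximation-free Prescribed Performance Control under Input Constraints with an Order-Optimal Hindsight Feasibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers tracking with a prescribed error funnel and a prescribed input limit for an unknown nonlinear system of order $n$ in normal form. The dynamics are Lipschitz. The input gain is symmetric positive definite with known bounds, and varies slowly if there are several inputs. No bound on the disturbances or on derivatives of the reference is assumed. Feasibility is instead judged in hindsight, by inputs that know the plant and the future but leave a chosen fraction $\delta$ of the actuator range in reserve.

An approximation-free controller that measures only the tracking error is shown to meet a funnel $\psi$ whenever one such input meets $c\,\delta^{\nu}\psi$, provided $\psi$ is neither too steep nor too wide for the reserve. Here $\nu=n-1$ for a single input or for channelwise limits, and $\nu=n-\frac12$ for a Euclidean limit on two or more inputs. The constant $c$ depends only on the dimensions and the gain ratio. If the hypothesis holds only for a wider funnel under the same restrictions, the error stays within a constant multiple of that funnel, which the controller need not know. Conversely, for $\delta\le\frac14$, the factor $\delta^\nu$ and both restrictions on the funnel are sharp up to constants, even for causal controllers that know the plant exactly.

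## I. INTRODUCTION

A tracking specification commonly has two parts. A prescribed performance constraint (PPC) confines the error to a funnel, and a prescribed input constraint (PIC) limits the actuator. Without a PIC, funnel control [1] and prescribed performance control [2] enforce the PPC with no model of the plant. With a PIC, the two parts may conflict, and the designer needs to know when both can be met.

One line of work answers this with sufficient conditions. Examples are saturated funnel control [3], bang-bang funnel control [4], and the approximation-free controllers of Mishra and Jagtap [5], [6]. These conditions ask the actuator to dominate amplitude bounds on the drift, the disturbance and the reference derivatives. Dong, Guo and Berger [7] allow second-order plants to lose authority temporarily, and compare their condition with the exact braking threshold in a scalar example. A second line of work widens the funnel during saturation [8]–[11].

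To my knowledge, neither line guarantees a performance comparable to the best one attainable on the actual plant under the actual disturbance. Amplitude bounds can be arbitrarily far from that standard: a fast vibration may greatly exceed the actuator limit and hardly move the output. Similarly, boundedness of a widened funnel does not show that the widening was needed. The feasibility problem posed in [5] therefore leads to a more basic question. *If some input meets the constraints, how nearly can a controller that knows neither the plant nor the future meet them?*

Related comparisons have been made elsewhere. Competitive control [12] compares causal and clairvoyant controllers for known linear plants and quadratic costs. Granting the causal algorithm slightly more resources is a standard device in scheduling [13]. For one input and a sufficiently large fixed excess of authority, the noise robustness of higher-order sliding modes [14] can be read as a constant-factor comparison. The closest result is due to Rote [15], who studied first-order pursuit of an equally fast, imprecisely located target. The distance can grow like $t^{1/3}$ under a Euclidean speed limit, but stays bounded under a polyhedral one. Klein and Suri [16] treat relative location errors and faster pursuers. For $n=1$ and a known gain, the difference between the two exponents below is essentially Rote's phenomenon.

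This paper answers the question up to constant factors, for every order $n$, under Assumptions 1–3 below. The contributions are as follows.

1. An approximation-free controller is given, with the structure
$$u=-\bar u\,\operatorname{sat}\!\left(\frac{r}{R\,\underline g\,\bar u\,T}\right).$$
Here $r$ is the filtered error of [5], evaluated on the state of a linear filter with time constant $T$. For a chosen reserve $\delta$ and a funnel $\psi$ that obeys a slope bound and a width bound, the controller meets $\psi$ whenever some input of size $(1-\delta)\bar u$ meets $c\,\delta^\nu\psi$.

2. If only a wider funnel $\varphi$ obeying the same bounds satisfies this condition, the controller widens its own funnel to at most a constant multiple of $\varphi$ at every time. It does so without knowing $\varphi$.

3. For $\delta\le\frac14$, no causal controller can improve the factor $\delta^\nu$, the slope bound or the width bound by more than a constant. Thus an exact model and full state measurement gain at most a constant factor in the worst case, whereas the shape of the input constraint changes the exponent.

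Section II formulates the problem, and Section III gives the controller. Section IV contains the lemmas needed for the stability analysis in Section V. Section VI proves sharpness and discusses an example, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

**Notations:** $\mathbb N_n=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $|p|_M^2=p^{\top}Mp$. The coordinate vectors of $\mathbb R^m$ are $\mathbf e_1,\dots,\mathbf e_m$. A $k\times k$ matrix acts blockwise on $(\mathbb R^m)^k$. Differential equations and inequalities hold almost everywhere.

Consider the system
$$
\begin{aligned}
\dot\xi_i&=\xi_{i+1}+d_i,\qquad i\in\mathbb N_{n-1},\\
\dot\xi_n&=f(t,\xi)+G(t,\xi)u+d_n,\\
e&=\xi_1-\xi_{\mathsf d},
\end{aligned}\tag{1}
$$
where $\xi=(\xi_1,\dots,\xi_n)\in(\mathbb R^m)^n$ is the state, $u\in\mathbb R^m$ is the input and $e$ is the tracking error. The unknown maps $f$ and $G$ are measurable in $t$ and locally bounded. The disturbances $d_i$ are only assumed locally integrable, and the reference $\xi_{\mathsf d}$ only continuous.

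The PIC is $u(t)\in\bar u\,\mathbb B$, where $\mathbb B$ is either the cube $[-1,1]^m$ or the closed Euclidean unit ball with $m\ge2$. The single-input case counts as a cube. Let $\operatorname{sat}$ be the Euclidean projection onto $\mathbb B$, and put
$$
\nu=n-1+\theta,\qquad 
\theta=\begin{cases}0&\text{for the cube},\\ \tfrac12&\text{for the ball}.\end{cases}\tag{2}
$$

A *funnel* is a bounded positive function on $[0,\infty)$. The PPC is $|e(t)|<\psi(t)$ for all $t\geq0$, where $\psi$ is a nonincreasing funnel with $\inf\psi>0$.

**Assumption 1.** There is $\ell\ge0$ such that, for all $t,\xi,\xi'$ and all $u\in\bar u\mathbb B$,
$$
\big|f(t,\xi)-f(t,\xi')+\big(G(t,\xi)-G(t,\xi')\big)u\big|\le\sum_{i=1}^n\ell^{\,n+1-i}|\xi_i-\xi_i'|.
$$

**Assumption 2.** $G$ is symmetric and $\underline gI\le G\le\bar gI$, with known constants $0<\underline g\le\bar g$.

Write $\kappa=\bar g/\underline g$ and $b=\underline g\bar u$. The designer chooses a *reserve* $\delta\in(0,1)$.

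A *$\delta$-benchmark* is a solution $\xi^*$ of (1) on $[0,\infty)$, with the same $f$, $G$ and $d_i$, driven by a measurable input $u^*(t)\in(1-\delta)\bar u\mathbb B$. Its error is $e^*=\xi_1^*-\xi_{\mathsf d}$. The input $u^*$ may be chosen with full knowledge of the plant and of the future.

**Assumption 3.** If $m\ge2$, the gain along the benchmark, $G^*(t)=G(t,\xi^*(t))$, is Lipschitz in $t$ with constant $\ell\underline g$.

Assumption 3 holds for constant $G$, and it imposes nothing when $m=1$.

A funnel $\varphi$ is called *$c$-regular* if it satisfies the slope bound
$$
\varphi(s)^{1/n}-\varphi(t)^{1/n}\le c\,(\delta b)^{1/n}(t-s),\qquad 0\le s\le t,\tag{3}
$$
and the width bound
$$
\ell\,\varphi(t)^{1/n}\le c\,(\delta b)^{1/n},\qquad t\ge0.\tag{4}
$$
Such a funnel may widen abruptly. The usual choice $\psi(t)=\psi_0\exp(-\mu t)+\psi_\infty$ is $c$-regular if
$$
\max\{\mu,\ell\}^n\,\psi(0)\le c^n\,\delta b.\tag{5}
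$$

The control problem is to design a feedback from $e$ that (i) respects the PIC, (ii) meets the PPC under the weakest possible condition on $e^*$, and (iii) otherwise relaxes the PPC only as far as $e^*$ warrants. The controller knows neither the benchmark nor $\ell$.

## III. CONTROLLER DESIGN

The design uses positive constants $K,R,\Theta,\Lambda,\alpha,\gamma,L,c$. They are fixed in Sections IV and V and depend only on $n$, $m$ and $\kappa$.

The error drives a filter of high-gain observer type [17],
$$
\dot x_i=x_{i+1}+\binom ni\frac{e-x_1}{T^{\,i}},\qquad i\in\mathbb N_n,\quad x_{n+1}=0.\tag{6}
$$
The filtered error has the binomial weights of [5], with a pole proportional to the reserve:
$$
r=\sum_{i=1}^n\binom{n-1}{i-1}a^{\,n-i}x_i,\qquad a=\frac{\alpha\delta}{T}.\tag{7}
$$
The control input is
$$
u=-\bar u\,\operatorname{sat}\!\left(\frac{r}{RbT}\right).\tag{8}
$$

The time constant $T$ determines a *working funnel* $\Psi$, which equals $\psi$ when $T=T_\psi$:
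$$
\Psi=\frac{Lb\,T^n}{\delta^{\,n-1}},\qquad T_\psi=\left(\frac{\delta^{\,n-1}\psi}{Lb}\right)^{1/n}.\tag{9}
$$
It is adjusted by resets, in the spirit of switched gain adaptation [18]. Put $t_0=0$ and $T(0)=\max\{T_\psi(0),(|e(0)-x_1(0)|/b)^{1/n}\}$. On $[t_k,t_{k+1})$, let
$$
T(t)=\max\{T_\psi(t),\;T(t_k)-\gamma\delta\,(t-t_k)\}.\tag{10}
$$
Here $t_{k+1}\le\infty$ is the first time after $t_k$ at which, with $T$ given by (10),
$$
|e-x_1|=Kb\,T^n\qquad\text{or}\qquad|r|=\Theta Rb\,T.\tag{11}
$$
At that time, $T$ is reset to $T(t_{k+1})=\Lambda\,T(t_{k+1}^-)$.

The filter may start at any state with
$$
|x_i(0)|\le c\,\delta b\left(\frac{\psi(0)}{\delta b}\right)^{(n+1-i)/n},\qquad i\in\mathbb N_n.\tag{12}
$$
The closed loop will be compared with benchmarks that start at $\xi(0)-x(0)$. The default choice $x(0)=0$ gives benchmarks with the same initial state as the plant.

Between resets, the closed-loop vector field is globally Lipschitz in $(\xi,x)$. The solution therefore exists and is unique up to the next reset.

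## IV. PRELIMINARIES FOR THE STABILITY ANALYSIS

The analysis rests on one observation. The disturbances cancel in $z=\xi-\xi^*$, and $e=z_1+e^*$. Hence the benchmark's input acts on $z$ as a matched disturbance, and its error acts as measurement noise. The difficulty is that this disturbance may take up all but a fraction $\delta$ of the actuator range.

Divide $\xi,\xi^*,\xi_{\mathsf d},d_i,f,x$ and all funnels by $b$, the inputs by $\bar u$, and $G$ by $\underline g$. We may then assume that $\bar u=\underline g=b=1$. Put $h=\alpha\delta$. The choice of $\alpha$ below will give $h\le1$.

Let $A$ be the $n\times n$ matrix defined by $(Ay)_i=y_{i+1}-\binom niy_1$, with $y_{n+1}=0$. Its characteristic polynomial is $(s+1)^n$. For $n\ge2$, let $A'$ be the companion matrix of $(s+1)^{n-1}$.

**Lemma 1.** There are $\gamma_0\in(0,1]$ and $C_0\ge1$, depending only on $n$, with the following property. Let $F\in\{A,A'\}$, and let $\tau(t)\dot y=(F+D(t))y+v(t)$ on an interval starting at $t'$, where $\tau>0$ and $|D|\le n\gamma_0$. Then there is a positive definite quadratic form $E(y)\le C_0|y|^2$ such that
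$$
\tau\dot E\le-|y|^2+C_0|v|^2,\qquad |y(t)|\le C_0\big(|y(t')|+\sup|v|\big).\tag{13}
$$

*Proof.* Let $P$ solve $F^\top P+PF=-3I$, put $E=y^\top Py$, and take $2n\gamma_0|P|\le1$. Then
$$\tau\dot E\le-2|y|^2+2|P||y||v|\le-|y|^2+|P|^2|v|^2.$$
Thus $E$ decreases whenever $E>|P|^3\sup|v|^2$, which gives the second inequality. ∎

Define $\rho_0=0$ and $\rho_{j+1}=\rho_j+(2+\sqrt{\kappa\rho_j})^2$. Put $Q=2\kappa\sqrt m+1$, and fix
$$
\begin{aligned}
K&=C_0(1+Q+2^n)+2,& R&=4^{n+1}\kappa K^2,\\
\Theta&=2+\sqrt{\kappa(\rho_m+1)},& \gamma&=\gamma_0\alpha .
\end{aligned}\tag{14}
$$
Introduce the scaled controller variables
$$
\sigma=\frac{e-x_1}{T^n},\qquad \hat p=\frac{r}{RT},\qquad X_i=\frac{h^{\,n-i}x_i}{T^{\,n+1-i}}.
$$
Then $R\hat p=\lambda(X)$, where $\lambda(X)=\sum_i\binom{n-1}{i-1}X_i$ satisfies $|\lambda(X)|\le2^{n-1}|X|$. The tests (11) read $|\sigma|=K$ and $|\hat p|=\Theta$.

Throughout this section, assume that
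$$
|X(0)|\le1\qquad\text{and}\qquad T_\psi\text{ is Lipschitz with constant }\gamma\delta .\tag{15}
$$
Both facts are verified in Section V. Between resets, the second gives $|\dot T|\le\gamma_0h\le1$.

The next lemma shows that the error stays in the working funnel, whatever the plant does.

**Lemma 2.** There is $C_1\ge K$, depending only on $n,K,R,\Theta$, such that the following holds for $\Lambda\ge C_1$ and $L=3C_1\alpha^{1-n}$. At each $t_k$,
$$|X|\le1,\qquad|\sigma|\le1,\qquad|\hat p|\le\tfrac12 .$$
On $[t_k,t_{k+1})$,
$$|X|\le C_1,\qquad|\sigma|\le K,\qquad|\hat p|\le\Theta,\qquad|e|<\Psi .$$

*Proof.* Since $R\ge2^n$, the bound $|X|\le1$ implies $|\hat p|\le\frac12$. The first assertion thus holds at $t_0$, by (15) and the choice of $T(0)$.

Suppose it holds at $t_k$. By (11), $|\sigma|\le K$ and $|\hat p|\le\Theta$ until $t_{k+1}$. For $i<n$,
$$
\frac Th\dot X_i=X_{i+1}+\binom nih^{\,n-i-1}\sigma-(n+1-i)\frac{\dot T}{h}X_i,
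$$
while $X_n=R\hat p-\sum_{i<n}\binom{n-1}{i-1}X_i$. Apply Lemma 1 to $(X_1,\dots,X_{n-1})$, with $F=A'$ and $|v|\le2^nK+R\Theta$. Together with the formula for $X_n$, this gives $|X|\le C_1$. For $n=1$, that formula alone suffices. Consequently,
$$|e|\le|x_1|+KT^n\le2C_1h^{1-n}T^n<\Psi .$$
A reset divides $\sigma$ and every $X_i$ by at least $\Lambda$, so the first assertion holds at $t_{k+1}$. ∎

Now fix a $\delta$-benchmark that starts at $\xi(0)-x(0)$ and satisfies Assumption 3. Put $z=\xi-\xi^*$ and $\tilde z=z-x$. By Assumption 1,
$$
\dot z_i=z_{i+1}\ \ (i<n),\qquad|\dot z_n-G^*(u-u^*)|\le\omega:=\sum_{i=1}^n\ell^{\,n+1-i}|z_i|.\tag{16}
$$
In particular, $\omega\le h$ implies $|\dot z_n|\le Q$. With the convention $\tilde z_{n+1}=\dot z_n$,
$$
\dot{\tilde z}_i=\tilde z_{i+1}-\binom niT^{\,n-i}\sigma,\qquad\tilde z_1=T^n\sigma-e^*,\qquad\tilde z(0)=0.\tag{17}
$$

The following estimate holds even if $T$ has been far too small for the size of $e^*$.

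**Lemma 3.** There is $C_2$, depending only on $n,K,Q$, with the following property. Let $t\ge0$ and $S>0$, and suppose that for all $s\in[0,t)$,
$$
\omega(s)\le h,\qquad T(s)\le S+t-s,\qquad|e^*(s)|\le(S+t-s)^n.
$$
Then $|\tilde z_i(t)|\le C_2S^{\,n+1-i}$ for all $i\in\mathbb N_n$.

*Proof.* Put $y_i=\tilde z_i/S^{\,n+1-i}$. By (17), $S\dot y=Ay+v$, where
$$v_i=\binom ni\big(y_1-(T/S)^{n-i}\sigma\big),$$
with the additional term $\dot z_n$ when $i=n$. Write $\varsigma=(t-s)/S$. The second identity in (17) gives $|y_1(s)|\le(K+1)(1+\varsigma)^n$. Hence
$$|v(s)|\le\big(2^n(2K+1)+Q\big)(1+\varsigma)^n .$$
Since $y(0)=0$, variation of constants yields
$$
|y(t)|\le\big(2^n(2K+1)+Q\big)\int_0^\infty|\exp(A\varsigma)|\,(1+\varsigma)^n\,d\varsigma=:C_2 .\qquad∎
$$

Fix $\Lambda=\max\{C_1,\sqrt n\,C_2\}$.

The next two lemmas describe the effect of feeding back an estimate $\hat p$ in place of a vector $p$. For the cube, a bounded estimation error does not reduce the margin $\delta$. To see this, we use a maximum of squared projections plus constants, a device from the theory of polyhedral play operators and Skorokhod maps [19], [20].

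Let $M$ be symmetric with $\kappa^{-1}I\le M\le I$. For $J\subseteq\mathbb N_m$, let $\Pi_J$ be the $M$-orthogonal projection onto $\{q\in\mathbb R^m:q_i=0\text{ for }i\in J\}$. Define
$$
V_J(p)=|\Pi_Jp|_M^2+\rho_{\#J},\qquad V(p)=\max_JV_J(p).
$$

**Lemma 4.** Let $\mathbb B$ be the cube, $|p-\hat p|\le1$, $u=-\operatorname{sat}(\hat p)$ and $w\in(1-\delta)\mathbb B$. If $V_J(p)=V(p)>\rho_m$, then
$$\langle\Pi_Jp,\,u-w\rangle\le-2\delta .$$

*Proof.* We have $J\ne\mathbb N_m$, because $V_{\mathbb N_m}=\rho_m$. Put $q=\Pi_Jp$ and $j=\#J$. The inequality $V_J\ge V_\emptyset$ gives $|p-q|_M^2\le\rho_j$, so $|p-q|\le\sqrt{\kappa\rho_j}$.

Let $i\notin J$ and $q'=\Pi_{J\cup\{i\}}p=\Pi_{J\cup\{i\}}q$. The vector $q-q_i\mathbf e_i$ lies in the range of $\Pi_{J\cup\{i\}}$. Using this and $V_J\ge V_{J\cup\{i\}}$, we obtain
$$
q_i^2\ge|q-q'|_M^2=|q|_M^2-|q'|_M^2\ge\rho_{j+1}-\rho_j=(2+\sqrt{\kappa\rho_j})^2 .
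$$
Thus $\hat p_i\operatorname{sgn}q_i\ge1$, and $u_i=-\operatorname{sgn}q_i$. It follows that $\langle q,u-w\rangle\le-\delta\sum_{i\notin J}|q_i|\le-2\delta$. ∎

For the ball, the estimation error does reduce the margin, but there is an additional negative term.

**Lemma 5.** Let $\mathbb B$ be the ball, $|\hat p|\ge1$, $u=-\operatorname{sat}(\hat p)$ and $w\in(1-\delta)\mathbb B$. Then, for every $p$,
$$2\langle p,u-w\rangle\le-\delta-\tfrac12|u-w|^2+2|p-\hat p|^2 .$$

*Proof.* Since $\hat p=-|\hat p|u$ and $|u|=1$,
$$2\langle\hat p,u-w\rangle=-|\hat p|\big(|u-w|^2+1-|w|^2\big)\le-|u-w|^2-\delta .$$
Add the inequality $2\langle p-\hat p,u-w\rangle\le2|p-\hat p|^2+\frac12|u-w|^2$. ∎

The term $-\frac12|u-w|^2$ will pay for the lag of the filter, which is itself driven by $u-u^*$. Only the noise $e^*$ then has to be paid for by the reserve, and it enters quadratically. This is the source of the exponent $\theta=\frac12$.

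Put $Y_i=\tilde z_i/T^{\,n+1-i}$ for $i\in\mathbb N_n$.

**Lemma 6.** There is $\alpha\in(0,\frac14]$, depending only on $n,m,\kappa$, with the following property. If $|Y(t_k)|\le1$ and
$$
\omega\le h,\qquad\ell T\le h,\qquad|e^*|\le\delta^\theta T^n\qquad\text{on }[t_k,t_{k+1}),
$$
then $t_{k+1}=\infty$.

*Proof.* It suffices to show that $|\sigma|\le K-1$ and $|\hat p|\le\Theta-1$ on the interval.

*The filter.* By (17), $\sigma=Y_1+e^*/T^n$ and
$$
T\dot Y=(A+D)Y+v,\qquad|v|\le|\dot z_n|+2^n\delta^\theta,\tag{18}
$$
where $D=-\dot T\operatorname{diag}(n,\dots,1)$. Lemma 1 gives $|Y|\le C_0(1+Q+2^n)=K-2$. Hence $|\sigma|\le K-1$.

*The filtered error.* Put
$$Z_i=\frac{h^{\,n-i}z_i}{T^{\,n+1-i}}=X_i+h^{\,n-i}Y_i,\qquad p=\frac{\lambda(Z)}R .$$
Then $|Z|\le2C_1$, and
$$
|p-\hat p|\le\frac{2^{n-1}|Y|}{R}\le\frac12,\qquad|p(t_k)|\le1,\qquad|p|\le\Theta+1.\tag{19}
$$
We have $T\dot Z_i=hZ_{i+1}-(n+1-i)\dot TZ_i$ for $i<n$, and $T\dot Z_n=\dot z_n-\dot TZ_n$. With (16), this gives
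$$
|RT\dot p-G^*(u-u^*)|\le\big(1+2^n(n+1)C_1\big)h .
$$

If $m=1$, set $M=1$ and $g=G^*$. If $m\ge2$, set $M=(G^*)^{-1}$ and $g=1$. In both cases,
$$MG^*=gI,\qquad g\ge1,\qquad\kappa^{-1}I\le M\le I,\qquad T|\dot M|\le\ell T\le h .$$
Now $|\Pi_Jp|_M^2=p^\top M\Pi_Jp$, and the symmetric matrix $M\Pi_J$ depends smoothly on $M$, which ranges over a compact set. Therefore, for every $J$,
$$
RT\frac{d}{dt}|\Pi_Jp|_M^2\le2g\,\langle\Pi_Jp,\,u-u^*\rangle+C_3h .\tag{20}
$$
The constant $C_3\ge1$ is determined by $n,m,\kappa,R,\Theta,C_1$, none of which depends on $\alpha$. Fix $\alpha=1/(4C_3)$, so that $C_3h=\delta/4$.

*The cube.* Along the solution, $V$ is absolutely continuous, and almost everywhere its derivative equals that of a maximizing $V_J$. By (20) and Lemma 4, this derivative is negative where $V>\rho_m$. Initially $V\le\rho_m+1$, so this bound persists. Since $V\ge V_\emptyset=|p|_M^2$, we get $|p|^2\le\kappa(\rho_m+1)$.

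*The ball.* Here $g=1$. Put $\beta=1/(2\cdot4^{n+2}\kappa^2C_0)$ and
$$W=R\,|p|_M^2+\beta E(Y),$$
with $E$ as in Lemma 1. By (16), (18) and $h\le\sqrt\delta$, we have $|v|\le\kappa|u-u^*|+2^{n+1}\sqrt\delta$. Hence (13) gives
$$
\beta\,T\dot E\le-\beta|Y|^2+\tfrac12|u-u^*|^2+\tfrac14\delta .
$$
By (14) and (19), $2|p-\hat p|^2\le\beta|Y|^2$. Where $|p|\ge2$, Lemma 5 and (20) with $J=\emptyset$ therefore give
$$
RT\frac d{dt}|p|_M^2\le-\tfrac34\delta-\tfrac12|u-u^*|^2+\beta|Y|^2 .
$$
Adding the two inequalities yields $T\dot W\le-\delta/2$ there. Where $|p|\le2$, and in particular at $t_k$, we have $W\le4R+K^2\le5R$. Thus $W\le5R$ throughout, and $|p|^2\le5\kappa\le\kappa(\rho_m+1)$.

In both cases $|p|\le\Theta-2$, and (19) gives $|\hat p|\le\Theta-1$. ∎

## V. STABILITY ANALYSIS

The last constant is
$$
c=\min\left\{\frac1{L\Lambda^n},\ \frac{\gamma}{2n\Lambda(C_1+C_2)}\right\}.\tag{21}
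$$
Any smaller positive value also works.

**Theorem 1.** Consider the system (1) under Assumptions 1 and 2, with a reserve $\delta\in(0,1)$, a $c$-regular PPC $\psi$, and the controller (6)–(12). Let $\varphi\ge\psi$ be any $c$-regular funnel. Suppose that some $\delta$-benchmark starting at $\xi(0)-x(0)$ satisfies Assumption 3 and the feasibility condition
$$
|e^*(t)|\le c\,\delta^{\nu}\varphi(t),\qquad t\ge0.\tag{22}
$$
Then the closed-loop solution exists for all time, has finitely many resets on bounded intervals, and respects the PIC. The signals $x$, $T$, $1/T$ and $\xi-\xi^*$ are bounded. Moreover:

1. $|e(t)|<\Psi(t)\le\Lambda^n\varphi(t)$ for all $t\ge0$.
2. If $\varphi=\psi$, no reset occurs and $|e(t)|<\psi(t)$ for all $t\ge0$.
3. If $\varphi(t)=\psi(t)$ for all large $t$, then $\Psi(t)=\psi(t)$ for all large $t$.

*Proof.* Use the normalization of Section IV, and put $N=(\delta^{\,n-1}\varphi/L)^{1/n}\ge T_\psi$. By (21), the conditions (22), (3) and (4) give, respectively,
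$$
|e^*|\le\delta^\theta(N/\Lambda)^n,\tag{23}
$$
$$
N(s)-N(t)\le\frac{\gamma\delta}{\Lambda}(t-s)\qquad(s\le t),\tag{24}
$$
$$
\ell\Lambda N\le\frac{h}{2n(C_1+C_2)}.\tag{25}
$$
The nonincreasing function $T_\psi$ also satisfies (24). From (12) and $T(0)\ge T_\psi(0)$ we get $|X_i(0)|\le cL\le2^{-n}$. Hence (15) holds.

We prove by induction that
$$
T(t_k)\le\Lambda N(t_k)\qquad\text{whenever }t_k<\infty.\tag{26}
$$
Since $e(0)-x_1(0)=e^*(0)$, inequality (23) gives $T(0)\le N(0)$. Assume (26) up to the index $k$. By (10) and (24), $T\le\Lambda N$ on $[0,t_{k+1})$.

*Step 1: the nonlinear terms stay small.* Let $t<t_{k+1}$, and suppose that $\omega\le h$ on $[0,t)$. By (23) and (24), Lemma 3 applies with $S=\Lambda N(t)$. Together with Lemma 2, it gives
$$
|z_i(t)|\le|x_i(t)|+|\tilde z_i(t)|\le(C_1+C_2)\,h\,(S/h)^{n+1-i}.\tag{27}
$$
By (25), $\ell S/h\le1$ and
$$\omega(t)\le n(C_1+C_2)\,\ell S\le h/2 .$$
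This includes $t=0$. As $\omega$ is continuous, it never reaches $h$, and (27) holds on all of $[0,t_{k+1})$.

*Step 2: a reset requires that $T$ has been below $N$.* We claim that
$$
t_{k+1}<\infty\quad\Longrightarrow\quad T(s)<N(s)\ \text{ for some }s\in[t_k,t_{k+1}).\tag{28}
$$
Suppose instead that $T\ge N$ on this interval. There, $|e^*|\le\delta^\theta T^n$ by (23), $\ell T\le h$ by (25), and $\omega\le h$ by Step 1.

If $k=0$, then $Y(t_k)=0$. If $k\ge1$, apply Lemma 3 at $t=t_k$ with
$$S=T(t_k^-)=T(t_k)/\Lambda\ge N(t_k)/\Lambda .$$
Its hypothesis on $T$ holds because $T$ decreases at rate at most one and only jumps upward. Its hypothesis on $e^*$ follows from (23) and (24). We obtain $|Y(t_k)|\le\sqrt n\,C_2/\Lambda\le1$.

In either case Lemma 6 gives $t_{k+1}=\infty$, which proves (28).

*Step 3: closing the induction.* If $t_{k+1}<\infty$, take $s$ from (28). By (10) and (24),
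$$
T(t_{k+1}^-)\le\max\{T_\psi(t_{k+1}),\,T(s)-\gamma\delta(t_{k+1}-s)\}\le N(t_{k+1}).
$$
This proves (26) for $k+1$.

*Step 4: conclusions.* Each reset raises $T$ by at least $\inf T_\psi>0$. Since $T\le\Lambda\sup N$ and $T$ decreases at rate at most one, the resets cannot accumulate. The solution is therefore global, and (8) enforces the PIC. Boundedness follows from $T_\psi\le T\le\Lambda N$, Lemma 2 and (27).

Assertion 1 follows from Lemma 2 and $T\le\Lambda N$.

If $\varphi=\psi$, then $N=T_\psi\le T$, so (28) excludes every reset. Also $T(0)=T_\psi(0)$. By (10) and (15), $T=T_\psi$ at all times, which proves assertion 2.

Finally, suppose $\varphi=\psi$ on $[t',\infty)$. By (28), an interval that starts after $t'$ cannot end in a reset. There are thus finitely many resets, and (10) gives assertion 3. ∎

**Remark 1.** The controller does not depend on $\varphi$ or on the benchmark, so assertion 1 holds for all admissible pairs at once. For example, suppose that a benchmark as in the theorem has peak error at most $\varepsilon$, where $\ell^n\varepsilon\le c^{n+1}\delta^{\nu+1}b$. Taking $\varphi=\max\{\psi,\varepsilon/(c\delta^\nu)\}$ gives
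$$|e(t)|<\Lambda^n\max\{\psi(t),\,c^{-1}\delta^{-\nu}\varepsilon\},$$
although $\varepsilon$ is unknown to the controller.

**Remark 2.** Conditions of the kind used in [5] correspond to the special benchmark $e^*=0$. Let $m=1$, let $d_i=0$ for $i<n$, and let $\xi_{\mathsf d}$ be smooth. Take $x(0)$ equal to the initial error vector, assumed to satisfy (12). The reference is then itself a benchmark if
$$|\xi_{\mathsf d}^{(n)}|+|f|+|d_n|\le(1-\delta)\,\underline g\,\bar u$$
along it. This inequality and (5) have the same form as the two feasibility conditions of [5]. The constants differ, and [5] does not require the gain to be Lipschitz.

## VI. SHARPNESS RESULTS AND DISCUSSION

This section shows that (3), (4) and (22) can be weakened by at most constant factors. Consider the plant
$$
\dot\xi_i=\xi_{i+1}\ \ (i<n),\qquad\dot\xi_n=\ell\,\mathbf 1_{\{t\ge t_*\}}\,\xi_n+u+d,\qquad\xi(0)=0,\tag{29}
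$$
with $\xi_{\mathsf d}=0$ and $\bar u=1$. It satisfies Assumptions 1–3 with $\kappa=b=1$. For $\ell=0$ it is a chain of integrators.

A *causal controller* is any map from bounded piecewise continuous disturbances $d$ to measurable inputs with values in $\mathbb B$, such that $d|_{[0,t)}$ determines $u|_{[0,t)}$ for every $t$. It may know the plant, measure the state and the disturbance, and use unlimited memory.

**Theorem 2.** Let $\delta\in(0,\frac14]$ and $\varepsilon>0$. Put $c_*=(5120\,n)^{-n}$ and $\tau=(\varepsilon/\delta^{\nu+1})^{1/n}$. There is $t_*\in(0,\tau]$ with the following property. For every $\ell\geq0$ and every causal controller for (29), there are a bounded piecewise continuous disturbance and a $\delta$-benchmark starting at the origin such that
$$|e^*|\le\varepsilon\ \text{ on }[0,t_*],\qquad e^*=0\ \text{ on }[t_*,\infty),$$
while the closed-loop error satisfies the following.

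1. If $\ell=0$, then $|e(t)|\ge c_*\delta^{-\nu}\varepsilon$ at some time $t\ge t_*+c_*\tau$.
2. If $\ell\tau\ge1/c_*$, then $e$ is unbounded.

*Proof.* We construct $u^*$ and $e^*$, and set $d=(e^*)^{(n)}-u^*$. Before $t_*$, the difference $v=\xi_n-\xi_n^*$ obeys $\dot v=u-u^*$. The benchmark first builds up $v$ by moves that the controller cannot see, as the evader does in [15], [16]. It then imitates the controller, which is left with authority $\delta$ to remove $v$.

*Step 1: parameters.* The interval $[0,t_*]$ consists of rounds of length $2H$.

- *Case A: the cube, or the ball with $\delta>1/400$.* Take $2H=\varepsilon^{1/n}$ and one round.
- *Case B: the ball with $\delta\le1/400$.* Take $2H=(\varepsilon/\sqrt\delta)^{1/n}$ and $\lceil1/(80\delta)\rceil$ rounds.

Since $\delta\tau=(\varepsilon\delta^{-\theta})^{1/n}$, we have $\delta\tau/40\le H\le\delta\tau/2$, with $H=\delta\tau/2$ in Case B. There are at most $1/\delta$ rounds, so $t_*\le\tau$. Put $v_0=\delta\tau/320$.

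Divide time into cells of length $\Delta$, where $H/\Delta$ is an integer. On each cell, let $\check u\in\mathbb B$ be the mean of $u$ over the preceding cell, with $\check u=0$ on the first. For $t=j\Delta+s$ with $0\le s<\Delta$,
$$\int_0^t(u-\check u)=(\Delta-s)\,\check u(t)+\int_{j\Delta}^tu ,$$
and this has norm at most $\sqrt m\,\Delta$. Choose $\Delta$ so small that, for all $s\le t$,
$$
\left|\int_s^t(u-\check u)\right|\le\min\left\{\frac{\delta H}2,\frac{v_0}4\right\}.\tag{30}
$$
The disturbance is defined cell by cell, which is consistent by causality.

*Step 2: one round.* Let the round start at $s_0$. Put $k_0=0$ in Case A and $k_0=1-2\delta$ in Case B. On the first half of the round, apply $d=-k_0\check u$. This determines $u$ and $\check u$ there.

Only then choose a piecewise constant function $q$ on the first half, as specified in Step 3, and extend it by zero. Let $y$ be its $n$-fold integral from $s_0$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on the first half and vanishes near $s_0+2H$. Define
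$$
e^*=\chi y,\qquad u^*=\begin{cases}k_0\check u+q&\text{on the first half},\\(1-\delta)\check u&\text{on the second half}.\end{cases}
$$
On the first half, $(e^*)^{(n)}-u^*=-k_0\check u$. The disturbance is thus the one already applied, whatever $q$ is.

At both ends of the round, $e^*$ and its first $n-1$ derivatives vanish, so rounds can be concatenated. Also $|e^*|\le(2H)^n\sup|q|$, which is at most $\varepsilon$ for the choices below.

*Step 3: choice of $q$.* In Case A, take $q=\pm\frac12\mathbf e_1$, so that $u^*\in(1-\delta)\mathbb B$. For one of the two signs, $|\langle\mathbf e_1,v(H)\rangle|\ge H/2$. By (30), this component changes by at most $\frac32\delta H\le\frac38H$ on the second half. Hence $|\langle\mathbf e_1,v(t_*)\rangle|\ge H/8\ge v_0$.

In Case B, let $P(t)$ be the orthogonal projection onto $\check u(t)^\perp$. Its integral over the first half has trace at least $(m-1)H$. Since $m\ge2$, that integral has a unit eigenvector $\eta$ with eigenvalue at least $H/2$. Take
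$$q(t)=\pm\sqrt\delta\,P(t)\eta,$$
with one sign for the whole round, chosen so that $\langle v(s_0),\int q\rangle\le0$. Because $q\perp\check u$, on the first half
$$|u^*|^2\le(1-2\delta)^2+\delta\le(1-\delta)^2 .$$

Moreover, $|\int q|\ge\sqrt\delta H/2$. By (30), $v(s_0+2H)$ differs from $v(s_0)-\int q$ by at most $4\delta H$. Therefore
$$
|v(s_0+2H)|\ge\Phi(|v(s_0)|),\qquad\Phi(w)=\sqrt{w^2+\delta H^2/4}-4\delta H .
$$
The function $\Phi$ is increasing on $[0,\infty)$. For $0\le w\le H/80$, the bound $\sqrt\delta\le1/20$ gives
$$
\Phi(w)-w\ge\frac{\delta H^2/4}{2w+\sqrt\delta H/2}-4\delta H\ge\delta H .
$$
After $j$ rounds, $|v|\ge\min\{j\delta H,H/80\}$. Hence $|v(t_*)|\ge H/80\ge v_0$.

In both cases there is a unit vector $\zeta$ such that
$$
\langle\zeta,v(t_*)\rangle\ge v_0\qquad\text{and}\qquad|\langle\zeta,w\rangle|\le1\ \text{ for all }w\in\mathbb B.\tag{31}
$$

*Step 4: after $t_*$.* Set $e^*=0$, $u^*=(1-\delta)\check u$ and $d=-u^*$. This continues the benchmark for every $\ell$, and the whole disturbance is bounded and piecewise continuous. Now $v=e^{(n-1)}$, and
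$$\dot v=\ell v+(u-\check u)+\delta\check u .$$

Let $\ell=0$ and $\tau_1=\tau/2560$. By (30) and (31), $\langle\zeta,v\rangle\ge v_0/2$ on $[t_*,t_*+2\tau_1]$. Consider the $(n-1)$th finite difference of $\langle\zeta,e\rangle$ with step $\tau_1/n$, starting at $t_*+\tau_1$. It is at least $(v_0/2)(\tau_1/n)^{n-1}$, and its coefficients have absolute sum $2^{n-1}$. At one of its nodes, therefore,
$$
|e|\ge\frac{v_0}2\left(\frac{\tau_1}{2n}\right)^{n-1}\ge c_*\,\delta\tau^n=c_*\,\delta^{-\nu}\varepsilon .
$$
Since $\tau_1\ge c_*\tau$, this proves assertion 1.

Let $\ell\tau\ge1/c_*$, so that $\ell v_0/4\ge\delta$. The function
$$\bar v(t)=\Big\langle\zeta,\;v(t)-\int_{t_*}^t(u-\check u)\Big\rangle$$
satisfies $\bar v(t_*)\ge v_0$ and $\dot{\bar v}\ge\ell(\bar v-v_0/2)$. Hence $\langle\zeta,e^{(n-1)}\rangle\to\infty$, which proves assertion 2. ∎

**Corollary 1.** Let $\delta\le\frac14$ and $0<c\le c_*/2$, and consider the conditions (3), (4) and (22) with $\varphi=\psi$. Replace $c$ by $C=2^n/(c_*c)$ in any one of them. Then there are a plant (29) and a PPC satisfying the resulting bounds (3) and (4) for which no causal controller meets the PPC under all disturbances admitted by the resulting condition (22). If the replacement is made in (22), this holds for the chain of integrators and every $c$-regular PPC.

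*Proof.* For (22), take $\ell=0$ and $\varepsilon=\delta^\nu\psi(0)/c_*$. By (3), $\psi\ge2^{-n}\psi(0)$ on $[0,\tau]$. The benchmark of Theorem 2 thus satisfies $|e^*|\le C\delta^\nu\psi$, while $|e|$ reaches $\psi(0)$.

For the other two conditions, take $\varepsilon=c\delta^\nu$, so that $1/(c_*\tau)\le C\delta^{1/n}$.

For (3), let $\ell=0$ and $\psi=1$ on $[0,t_*]$. Let $\psi^{1/n}$ then decrease linearly until $\psi=c_*c$ at time $t_*+c_*\tau$, and stay constant afterward. Assertion 1 of Theorem 2 gives a violation.

For (4), take $\psi\equiv1$ and $\ell=1/(c_*\tau)$, and apply assertion 2. ∎

The two theorems determine the cost of not knowing the future. For the chain of integrators, let $\mathcal P(\delta)$ be the infimum of the factors $\mathcal P$ such that some causal controller achieves $\sup|e|\le\mathcal P\varepsilon$ whenever a $\delta$-benchmark from the origin achieves $\sup|e^*|\le\varepsilon$. Theorem 1 with $\psi\equiv\varepsilon/(c\delta^\nu)$ and Theorem 2 give
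$$
c_*\,\delta^{-\nu}\le\mathcal P(\delta)\le c^{-1}\delta^{-\nu},\qquad0<\delta\le\tfrac14 .
$$
For a point mass in the plane, $\mathcal P(\delta)$ has order $\delta^{-1}$ if each force component is limited, and order $\delta^{-3/2}$ if the force magnitude is limited. Letting $\delta\to0$ shows that a reserve is indispensable whenever $\nu>0$. In that case, no finite factor is possible against benchmarks that use the whole actuator range.

An analytic example shows how (22) differs from amplitude conditions. Consider the scalar plant
$$\ddot e=u+d_0(t)+2\varepsilon\Omega^2\cos2\Omega t,\qquad|u|\le1,\qquad|d_0|\le1-\delta,$$
starting at rest at the origin. The input $u^*=-d_0$ gives $e^*=\varepsilon\sin^2\Omega t$. If $\psi$ is $c$-regular and $\varepsilon\le c\,\delta\inf\psi$, Theorem 1 guarantees the PPC for every $\Omega$, although the disturbance amplitude grows like $\Omega^2$.

Every admissible input, however, gives $\dot e(\pi/(4\Omega))\ge\varepsilon\Omega-\pi/(2\Omega)$. For large $\Omega$, no input can therefore keep both $e$ and a filtered error $ae+\dot e$, with fixed $a$, inside fixed funnels. The virtual performance constraint of [5] is then infeasible, while the original task is solved by (6)–(12).

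## VII. CONCLUSION

An approximation-free error feedback has been given whose feasibility condition refers to what the actual plant can achieve in hindsight. Under Assumptions 1–3 and for regular funnels, it loses a factor of order $\delta^{-(n-1)}$ with channelwise input limits and $\delta^{-(n-1/2)}$ with a Euclidean limit on several inputs. The same comparison bounds any widening of its funnel. No causal controller attains a better order.

The constants are conservative and have not been optimized, and the reserve must be chosen in advance. Open questions include the exact constants, optimality for all reserves at once, and nonsymmetric input gains.
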